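# Asymptotic Normality of Circular Local Linear Regression by a Reflection Argument

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the asymptotic normality of sine local linear regression, under the smoothness conditions of Tsuruta and Sagae and for errors that are independent of the design or, more generally, uniformly square integrable given it. One second-moment inequality replaces the usual matrix expansions. Their general theorem is false as printed, because a condition on the kernels is missing. We find the necessary and sufficient condition, and so prove the theorem for every kernel sequence for which it is true. The condition is automatic for the von Mises (VM) and wrapped Cauchy (WC) kernels. For these we recover the normal limits and, with parameters of optimal order, the bounds $O_p(n^{-4/5})$ and $O_p(n^{-2/3})$ on the conditional mean integrated squared error. We also correct the WC bias coefficient.

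## 1 Introduction

Let $(Y_1,\Theta_1),\dots,(Y_n,\Theta_n)$ be i.i.d. pairs of a real response and an angle with density $f$, and write

$$Y_i=m(\Theta_i)+v^{1/2}(\Theta_i)\varepsilon_i,\qquad \mathrm E[\varepsilon_i|\Theta_i]=0,\quad \mathrm E[\varepsilon_i^2|\Theta_i]=1.$$

All functions of an angle are $2\pi$-periodic. In the standard model $\varepsilon_i$ is independent of $\Theta_i$. Throughout, we assume only the weaker property

$$\tau(t):=\sup_\theta \mathrm E[\varepsilon_i^2 I_{\{|\varepsilon_i|>t\}}|\Theta_i=\theta]\to0\qquad(t\to\infty).\tag{1}$$

The sine local linear regression (S-LLR) $\hat m(\theta)$ of Di Marzio, Panzera and Taylor [3] is the intercept obtained by minimizing

$$\sum_{i=1}^n\{Y_i-\beta_0-\beta_1\sin(\Theta_i-\theta)\}^2K_\kappa(\Theta_i-\theta),\tag{2}$$

where the kernel $K_\kappa$ has concentration parameter $\kappa=\kappa_n$.

The main theorem of Tsuruta and Sagae [9, Theorem 2] asserts that S-LLR is asymptotically normal for a general class of kernels. Their argument imports a variance formula from [3] and then applies Lindeberg's theorem. However, their display (21) truncates the unweighted residuals, so the individual weights are never shown to be negligible. Related normal limits appear in [7] and [1], for kernels such as the VM kernel that rescale one fixed profile.

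The usual route to such results expands the entries of two random $2\times2$ matrices, inverts one of them, and then checks a central limit condition. We instead condition on the distances from the design points to $\theta$. Only independent signs remain random, and one second moment then removes the whole effect of fitting the slope. No kernel moments are expanded, no higher error moments are used, and the variance formula is proved along the way. Conditioning on absolute values is a classical device for self-normalized sums, which we take from Efron [4].

In Section 2 we state the general theorem. It carries a kernel condition that is absent from [9], and we show that this condition is necessary, both for the theorem and for the variance formula on which [9] relies. The complete proof of asymptotic normality is Appendix A.

In Sections 3 and 4 we treat the VM and WC kernels, for which the condition holds automatically. The WC bias differs from the one in [9]. The corresponding phenomenon in density estimation is known from Tenreiro [8] and Ameijeiras-Alonso [2].

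In Section 5 we show by examples that neither the kernel condition nor (1) can be dropped.

## 2 Sine local linear regression

**Definition 1.** *A kernel is an even, square-integrable probability density on the circle. We put $\gamma_j(\kappa):=\int\cos(ju)K_\kappa(u)du$ and $R(K_\kappa):=\int K_\kappa(u)^2du$.*

Integrals without limits are over $[-\pi,\pi)$. The class in [9] also requires a convergent Fourier series with coefficients monotone in $\kappa$, which we do not need.

Fix $\theta$, and abbreviate $K:=K_{\kappa_n}$ and $R:=R(K)$. Let $U_i\in[-\pi,\pi)$ represent $\Theta_i-\theta$, and put

$$K_i:=K(U_i),\qquad s_i:=\sin U_i,\qquad v_i:=v(\Theta_i),$$

$$S:=\sum K_is_i^2,\qquad T:=\sum K_i^2s_i^2,\qquad M:=\max K_i,\qquad b:=S^{-1}\sum K_is_i,$$

with $b:=0$ if $S=0$. The weights $a_i:=K_i(1-bs_i)$ satisfy $\sum a_is_i=0$. Subtracting $b$ times the second normal equation of (2) from the first gives the familiar formula (cf. [5])

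$$\hat m(\theta)=\frac1D\sum a_iY_i,\qquad D:=\sum a_i=\sum K_i-b^2S=\sum K_i(1-bs_i)^2.\tag{3}$$

We set $\hat m(\theta):=0$ if $D=0$, an event whose probability will tend to zero. The symbols $\mathrm E_Y$, $\mathrm{Var}_Y$ and $\mathrm{Bias}_Y$ are conditional on $\boldsymbol\Theta_n:=(\Theta_1,\dots,\Theta_n)$. The letters $C$ and $c$ denote positive constants.

The hypotheses of [9] are the following, where in ii) we keep only $j=1$.

i) $R/n\to0$.

ii) $\gamma_1(\kappa_n)\to1$.

iii) $f$ is positive and continuously differentiable.

iv) $m''$ and $v$ are continuous.

By ii), $\int_{|u|>\delta}K\le(1-\gamma_1)/(1-\cos\delta)\to0$ for $0<\delta<\pi$. Hence $\int K\psi\to\psi(0)$ for every continuous $\psi$.

The missing condition says that almost none of $R$ comes from distant points or from very tall spikes.

v) For every $\delta>0$, we have $\int_{A(\delta)}K^2\sim R$, where $A(\delta):=\{u:|u|\le\delta,\ K(u)\le\delta\sqrt{nR}\}$.

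**Theorem 1.** *Assume (1) and i)–v). Then*

$$\frac nR\,\mathrm{Var}_Y[\hat m(\theta)]\xrightarrow{p}\frac{v(\theta)}{f(\theta)},\tag{4}$$

$$Z_n:=\sqrt{n/R}\,\{\hat m(\theta)-\mathrm E_Y[\hat m(\theta)]\}\xrightarrow{d}N\bigl(0,v(\theta)/f(\theta)\bigr).\tag{5}$$

*The limit (5) also holds conditionally on $\boldsymbol\Theta_n$, in probability.*

See Appendix A for the proof. The next theorem shows that v) excludes only kernel sequences for which the assertion of [9] is false.

**Theorem 2.** *Assume i) and ii). Consider the model with $f=1/(2\pi)$, $m=0$, $v(\theta+u)=(2+\cos u)/3$, and standard normal errors independent of the design. If (4) or (5) holds in this model, then v) holds.*

See Appendix E for the proof. Thus, under i) and ii), three properties of a kernel sequence are equivalent: condition v), the validity of (4) in all models satisfying (1), iii) and iv), and the validity of (5) in all such models.

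**Remark 1.** Under i) and ii), the bound $\sup K\le CR$ implies v). Indeed, $CR\le\delta\sqrt{nR}$ for large $n$, and $\int_{|u|>\delta}K^2\le CR\int_{|u|>\delta}K=o(R)$.

For the applications, put $g(u):=m(\theta+u)-m(\theta)-m'(\theta)\sin u$ and $g_i:=g(U_i)$. By iv), $g(u)=m''(\theta)u^2/2+o(u^2)$, and $|g(u)|\le Cu^2$ uniformly in $\theta$. Since $\sum a_is_i=0$, on $\{D>0\}$ we have

$$\mathrm{Bias}_Y[\hat m(\theta)]=\frac1D\Bigl\{\sum K_ig_i-b\sum K_is_ig_i\Bigr\}.\tag{6}$$

As in [9], the weighted conditional mean integrated squared error is $\mathrm{MISE}:=\int\mathrm E_Y[\{\hat m(\theta)-m(\theta)\}^2]f(\theta)d\theta$. The AMISE is the same integral with the pointwise bias and variance replaced by their leading terms.

## 3 Properties for the von Mises kernel

The VM kernel is the density proportional to $\exp\{-\kappa(1-\cos u)\}$.

**Lemma 1.** *As $\kappa\to\infty$,*

$$R\sim\frac{\kappa^{1/2}}{2\pi^{1/2}},\qquad \sup K=K(0)\sim\Bigl(\frac\kappa{2\pi}\Bigr)^{1/2},\qquad\int u^4K(u)du=O(\kappa^{-2}).$$

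*Moreover, $\kappa\int K\psi\to\lambda$ for every bounded measurable $\psi$ with $\psi(u)=\lambda u^2+o(u^2)$ at zero.*

*Proof.* We have $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$. By dominated convergence in the normalizing integral, $\kappa^{-1/2}K(\kappa^{-1/2}z)$ tends to the standard normal density, and it is at most $Ce^{-2z^2/\pi^2}$ for $|z|\le\pi\kappa^{1/2}$. Substitute $u=\kappa^{-1/2}z$ in each integral and use dominated convergence again. □

**Theorem 3.** *Assume (1), iii), iv), $\kappa\to\infty$ and $\kappa^{1/2}/n\to0$. Then (5) holds, and*

$$\kappa\,\mathrm{Bias}_Y[\hat m(\theta)]\xrightarrow{p}\frac{m''(\theta)}2,\qquad \frac n{\kappa^{1/2}}\mathrm{Var}_Y[\hat m(\theta)]\xrightarrow{p}\frac{v(\theta)}{2\pi^{1/2}f(\theta)}.$$

*Consequently,*

$$\mathrm{AMISE}=\frac{\int(m'')^2f}{4\kappa^2}+\frac{\kappa^{1/2}\int v}{2\pi^{1/2}n}.$$

*If both integrals are positive, its minimizer is $\kappa_*=\{2\pi^{1/2}n\int(m'')^2f/\int v\}^{2/5}$. For $\kappa\asymp n^{2/5}$, both the AMISE and the MISE are $O_p(n^{-4/5})$.*

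**Theorem 4.** *Assume (1), iii) and iv), and let $\kappa=cn^\alpha$ with $2/5<\alpha<2$. Then*

$$n^{1/2}\kappa^{-1/4}\{\hat m(\theta)-m(\theta)\}\xrightarrow{d}N\bigl(0,v(\theta)/\{2\pi^{1/2}f(\theta)\}\bigr).$$

See Appendices B and D for the proofs. The restriction $\alpha<2$ is condition i), which is implicit in [9, Theorem 4].

## 4 Properties for the wrapped Cauchy kernel

For $0<\rho<1$ and $h:=1-\rho^2$, the WC kernel is

$$P_h(u):=\frac{h}{2\pi\{(1-\rho)^2+2\rho(1-\cos u)\}},$$

with Fourier coefficients $\gamma_j=\rho^j$.

**Lemma 2.** *We have $R(P_h)=(2-h)/(2\pi h)$, $\sup P_h\le2/(\pi h)$, and $P_h(u)\ge1/(4\pi h)$ for $|u|\le h$. The function $h^{-1}(1-\cos u)P_h(u)$ is at most $1/(4\pi\rho)$, and it tends to $1/(4\pi)$ as $h\to0$ for $0<|u|\le\pi$.*

*Proof.* The first claim is Parseval's identity. The others follow from the definition, using $h/2\le1-\rho\le h$ and $2(1-\cos u)\le u^2$. □

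The last limit shows that the whole circle contributes to the bias. For a bounded measurable $\psi$ with $\psi(u)=\lambda u+O(u^2)$, define

$$\Lambda(\psi):=\frac1{4\pi}\int_0^\pi\frac{\psi(u)f(\theta+u)+\psi(-u)f(\theta-u)}{1-\cos u}\,du.$$

The integrand is bounded by iii), and $\Lambda(\sin^2)\ge\frac12\min f$. Therefore

$$B(\theta):=\frac1{f(\theta)}\Bigl\{\Lambda(g)-\frac{\Lambda(\sin)\,\Lambda(g\sin)}{\Lambda(\sin^2)}\Bigr\}$$

is a bounded function of $\theta$.

**Theorem 5.** *Assume (1), iii), iv), $h\to0$ and $nh\to\infty$. Then (5) holds, and*

$$h^{-1}\mathrm{Bias}_Y[\hat m(\theta)]\xrightarrow{p}B(\theta),\qquad nh\,\mathrm{Var}_Y[\hat m(\theta)]\xrightarrow{p}\frac{v(\theta)}{\pi f(\theta)}.$$

*Consequently,*

$$\mathrm{AMISE}=h^2\int B^2f+\frac{\int v}{\pi nh}.$$

*If both integrals are positive, its minimizer is $h_*=\{\int v/(2\pi n\int B^2f)\}^{1/3}$. For $h\asymp n^{-1/3}$, both the AMISE and the MISE are $O_p(n^{-2/3})$.*

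In [9, Theorem 5], $m''/4$ appears in place of $B$. The two differ. For a uniform design and $m=\cos$, we have $\Lambda(\sin)=0$ and $g(u)+g(-u)=-2(1-\cos u)\cos\theta$. Hence $B(\theta)=-\frac12\cos\theta$, whereas $m''(\theta)/4=-\frac14\cos\theta$. The correction affects neither the rate nor the following limit.

**Theorem 6.** *Assume (1), iii) and iv), and let $h=cn^\alpha$ with $-1<\alpha<-1/3$. Then*

$$(nh)^{1/2}\{\hat m(\theta)-m(\theta)\}\xrightarrow{d}N\bigl(0,v(\theta)/\{\pi f(\theta)\}\bigr).$$

See Appendices C and D for the proofs. The restriction $\alpha>-1$ is again condition i).

## 5 Counterexamples

**Example 1 (the hypotheses of [9] do not suffice).** Put $N_k:=2^{4^k}$, so that $N_{k+1}=N_k^4$. Define

$$K_{k+t}:=(1-t)P_{1/N_k}+tP_{1/N_{k+1}},\qquad k=0,1,\dots,\quad 0\le t\le1.$$

These kernels have absolutely convergent Fourier series, and each $\gamma_j(\kappa)$ increases to 1. They therefore satisfy [9, Definition 1].

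For $N_k^3\le n<N_{k+1}^3$, take $\kappa_n=k+1/N_k$. With $N=N_k$, the kernel is $(1-N^{-1})P_{1/N}+N^{-1}P_{1/N^4}$. Lemma 2 gives $R\asymp N^2$, so i) and ii) hold.

Along $n=N^3$ we have $\sqrt{nR}\asymp N^{5/2}$, while $K\ge N^3/(4\pi)$ on $|u|\le N^{-4}$. This interval eventually lies outside $A(1)$ and contributes at least $N^2/(8\pi^2)$ to $R$. Thus v) fails. By Theorem 2, both (4) and (5) fail in a smooth model with independent normal errors.

**Example 2 (the errors cannot depend arbitrarily on the design).** Take a uniform design, $\theta=0$, $m=0$, $v=1$, and the VM kernel with $\kappa=n$. Given $\Theta_i=u\ne0$, let $\varepsilon_i$ take each of the values $\pm\pi/|u|$ with probability $u^2/(2\pi^2)$, and let it be zero otherwise. Conditions i)–v) hold.

With probability $1-O(n^{-1/5})$, all errors with $|U_i|\le n^{-2/5}$ vanish. The other terms of $\sum a_i\varepsilon_i$ have total conditional variance at most

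$$2\sum K_i^2I_{\{|U_i|>n^{-2/5}\}}+2b^2T=o_p(nR),$$

by the exponential bound in the proof of Lemma 1 and by (9) below. Together with (8), this gives $Z_n\to0$ in probability. Both (8) and (9) concern the design alone and do not use (1).

## 6 Conclusion

Reflection about the point of estimation shows that fitting the slope has a negligible effect on the weights of S-LLR. For smooth models with errors satisfying (1), this gives the variance formula and the normal limit together, under i), ii) and the necessary and sufficient condition v). The VM and WC limits and rates of [9] follow in the range allowed by i), with a corrected WC bias coefficient.

## References

[1] Alonso-Pena, M., Gijbels, I. and Crujeiras, R. M. (2022). A general framework for circular local likelihood regression, arXiv:2211.10121.

[2] Ameijeiras-Alonso, J. (2024). A reliable data-based smoothing parameter selection method for circular kernel estimation, *Statistics and Computing*, **34**, 73.

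[3] Di Marzio, M., Panzera, A. and Taylor, C. C. (2009). Local polynomial regression for circular predictors, *Statistics & Probability Letters*, **79**, 2066–2075.

[4] Efron, B. (1969). Student's t-test under symmetry conditions, *Journal of the American Statistical Association*, **64**, 1278–1302.

[5] Fan, J. (1992). Design-adaptive nonparametric regression, *Journal of the American Statistical Association*, **87**, 998–1004.

[6] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications, II* (2nd ed.), Wiley.

[7] García-Portugués, E., Van Keilegom, I., Crujeiras, R. M. and González-Manteiga, W. (2016). Testing parametric models in linear-directional regression, *Scandinavian Journal of Statistics*, **43**, 1178–1191.

[8] Tenreiro, C. (2022). Kernel density estimation for circular data: a Fourier series-based plug-in approach for bandwidth selection, *Journal of Nonparametric Statistics*, **34**, 377–406.

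[9] Tsuruta, Y. and Sagae, M. (2017). Asymptotic properties of circular nonparametric regression by applying von Mises and wrapped Cauchy kernels, Discussion Paper No. 35, Kanazawa University.

## Appendix A

This appendix proves Theorem 1. The only limit theorem we quote is Lindeberg's [6]: if $X_{n1},\dots,X_{nn}$ are independent and centred, $\sum_i\mathrm EX_{ni}^2\to\sigma^2\ge0$, and $\sum_i\mathrm E[X_{ni}^2I_{\{|X_{ni}|>\eta\}}]\to0$ for every $\eta>0$, then $\sum_iX_{ni}\xrightarrow{d}N(0,\sigma^2)$.

**Lemma 3 (reflection).** *Assume iii). Put $\mathcal G:=\sigma(|U_1|,\dots,|U_n|)$ and $L:=\pi\max|f'|/(2\min f)$. Then*

$$\mathrm E[b^2S|\mathcal G]\le M+L^2S,\qquad \mathrm E[b^2T|\mathcal G]\le M^2+L^2T.\tag{7}$$

*Proof.* Since $K$ is even, $K_i$, $S$, $T$ and $M$ are $\mathcal G$-measurable. Given $\mathcal G$, the signs of the $U_i$ are independent. If $|U_i|=u$, the mean of its sign has modulus

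$$\frac{|f(\theta+u)-f(\theta-u)|}{f(\theta+u)+f(\theta-u)}\le L\sin u,$$

because the points $\theta\pm u$ are at circular distance $2\min(u,\pi-u)\le\pi\sin u$. So $\sum K_is_i$ has conditional mean at most $LS$ in modulus, and conditional variance at most $T\le MS$. Thus $\mathrm E[b^2|\mathcal G]\le M/S+L^2$ when $S>0$. Multiply by $S$, and then by $T\le MS$. When $S=0$, we have $b=0$. □

*Proof of Theorem 1.*

*Step 1: the denominator.* The average $n^{-1}\sum K_i$ has mean tending to $f(\theta)$ and variance at most $CR/n\to0$. Also, $\mathrm ES=o(n)$ by ii), and $\mathrm EM\le(\mathrm E\sum K_i^2)^{1/2}\le C\sqrt{nR}=o(n)$ by i). Hence (7) and (3) give, without using v),

$$b^2S=o_p(n),\qquad D/n\xrightarrow{p}f(\theta).\tag{8}$$

*Step 2: the weights.* By v), we can choose $\delta_n\to0$ so slowly that $A_n:=A(\delta_n)$ satisfies $\int_{A_n}K^2\sim R$. Then $X:=\sum K_i^2I_{\{U_i\notin A_n\}}$ has mean $o(nR)$. Since $M^2\le\delta_n^2nR+X$ and $T\le\delta_n^2\sum K_i^2+X$, (7) gives

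$$\mathrm EM^2=o(nR),\qquad \mathrm E\sum(a_i-K_i)^2=\mathrm E[b^2T]=o(nR).\tag{9}$$

The variable $(nR)^{-1}\sum K_i^2v_iI_{\{U_i\in A_n\}}$ has mean tending to $v(\theta)f(\theta)$, and variance at most $Cn(nR)^{-2}\int_{A_n}K^4\le C\delta_n^2$. We may drop the indicators because $X=o_p(nR)$. We may then replace $K_i$ by $a_i$, by (9) and the triangle inequality in $\mathbb R^n$. Therefore

$$\frac{\sum a_i^2v_i}{nR}\xrightarrow{p}v(\theta)f(\theta),\qquad \frac{\max a_i^2}{nR}\le\frac{2M^2+2b^2T}{nR}\xrightarrow{p}0.\tag{10}$$

*Step 3: the limit.* We have $Z_n=\sum w_i\varepsilon_i$, where $w_i:=\sqrt{n/R}\,a_iv_i^{1/2}/D$, or $w_i:=0$ if $D=0$. By (8) and (10),

$$\sum w_i^2\xrightarrow{p}v(\theta)/f(\theta),\qquad \max|w_i|\xrightarrow{p}0.$$

The first limit is (4). Every subsequence has a further subsequence along which both limits hold almost surely. Along it, by (1), the Lindeberg sum given $\boldsymbol\Theta_n$ is at most

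$$\tau\bigl(\eta/\max|w_i|\bigr)\sum w_i^2\to0\quad\text{almost surely}.$$

Lindeberg's theorem thus shows that $\mathrm E[\varphi(Z_n)|\boldsymbol\Theta_n]\to\mathrm E\varphi(Z)$ in probability for every bounded continuous $\varphi$, where $Z\sim N(0,v(\theta)/f(\theta))$. Taking expectations gives (5). □

## Appendix B

This appendix proves Theorems 3 and 4, apart from the MISE bound.

*Proof.* Lemma 1 gives i), ii) and $\sup K\le CR$. By Remark 1, Theorem 1 applies and yields (5) and the variance.

By Lemma 1, $(\kappa/n)\sum K_ig_i$ has mean tending to $m''(\theta)f(\theta)/2$. Its variance is at most $C\kappa^2n^{-1}R\int u^4K=O(R/n)$. By the Cauchy–Schwarz inequality and (8),

$$\Bigl(b\sum K_is_ig_i\Bigr)^2\le b^2S\sum K_ig_i^2=o_p(n)\,O_p(n\kappa^{-2}).$$

Now (6) and (8) give the bias. The AMISE follows from its definition, and $\kappa_*$ by differentiation.

For Theorem 4, the scaled bias is $O_p(n^{1/2}\kappa^{-5/4})$, which vanishes when $\alpha>2/5$. Combine this with (5) and Lemma 1. □

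## Appendix C

This appendix proves Theorems 5 and 6, apart from the MISE bound.

*Proof.* By Lemma 2 and Remark 1, Theorem 1 applies and yields (5) and the variance.

Let $\psi$ be one of $\sin$, $\sin^2$, $g$ and $g\sin$, and consider $(nh)^{-1}\sum K_i\psi(U_i)$. Pair $u$ with $-u$ in the integral for its mean. By Lemma 2 and dominated convergence, the mean tends to $\Lambda(\psi)$. Lemma 2 also gives $u^2K(u)\le Ch$, so the variance is at most

$$\frac C{nh^2}\int u^2K(u)^2du\le\frac C{nh}\to0.$$

In particular, $b\to\Lambda(\sin)/\Lambda(\sin^2)$ in probability. Substituting these limits and (8) into (6) gives the bias. The AMISE follows from its definition, and $h_*$ by differentiation.

For Theorem 6, the scaled bias is $O_p(n^{1/2}h^{3/2})$, which vanishes when $\alpha<-1/3$. Combine this with (5) and $hR\to1/\pi$. □

## Appendix D

This appendix proves the MISE bounds in Theorems 3 and 5.

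*Proof.* Put $\ell:=\kappa^{-1/2}\asymp n^{-1/5}$ for the VM kernel, and $\ell:=h\asymp n^{-1/3}$ for the WC kernel. In both cases $n\ell^2\to\infty$. Also $K\ge c/\ell$ on $[-\ell,\ell]$: for the VM kernel $K\ge e^{-1/2}K(0)$ there, and for the WC kernel this is in Lemma 2.

Divide the circle into $\lceil4\pi/\ell\rceil$ equal cells. By Chebyshev's inequality and a union bound, with probability $1-O(1/(n\ell^2))$ every cell contains at least $cn\ell$ design points. For every $\theta$, each of the arcs $[\theta-\ell,\theta]$ and $[\theta,\theta+\ell]$ contains a cell, and $bs_i\le0$ on one of them. On this event, the last expression in (3) gives $\inf_\theta D\ge cn$.

Put $Q:=\sum K_iU_i^2$ and $\mu:=\int u^2K(u)du$. By (6) and the Cauchy–Schwarz inequality,

$$D^2\,\mathrm E_Y[\{\hat m(\theta)-m(\theta)\}^2]\le C\Bigl(Q^2+b^2SQ+\sum K_i^2+b^2T\Bigr).$$

Here $Q$ is $\mathcal G$-measurable, $S\le Q$, and both $M^2$ and $T$ are at most $\sum K_i^2$. By (7), the right side has expectation at most

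$$C\,\mathrm E\Bigl[Q^2+\sum K_i^2\Bigr]\le C(n^2\mu^2+nR),$$

uniformly in $\theta$. Integrating over $\theta$ and using Markov's inequality, we obtain $\mathrm{MISE}=O_p(\mu^2+R/n)$. Lemmas 1 and 2 give $\mu=O(\kappa^{-1})$ and $\mu=O(h)$, respectively, and the two rates follow. □

## Appendix E

This appendix proves Theorem 2.

*Proof.* Put $V_n:=(n/R)\mathrm{Var}_Y[\hat m(\theta)]$. Given the design, $Z_n$ is $N(0,V_n)$. If (5) holds, characteristic functions give $\mathrm Ee^{-V_n}\to e^{-2\pi}$ and $\mathrm Ee^{-2V_n}\to e^{-4\pi}$. Hence $V_n\to2\pi$ in probability, which is (4). We may therefore assume (4). By (8),

$$W_n:=\Bigl(\frac{2\pi}{nR}\sum a_i^2v_i\Bigr)^{1/2}\xrightarrow{p}1.$$

Fix $\delta\in(0,\pi)$, and let $H_n:=\{M\le\delta\sqrt{nR}\}\in\mathcal G$. By Markov's inequality, $q_n:=\mathrm P(K_1>\delta\sqrt{nR})\le1/(2\pi\delta^2n)$. Thus $\mathrm P(H_n)=(1-q_n)^n$ has a positive lower limit. So $W_n\to1$ in probability given $H_n$ as well, and $\liminf\mathrm E[W_n|H_n]\ge1$.

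In this model $L=0$ and $v\le1$, so (7) gives $\mathrm E[b^2T|H_n]\le\delta^2nR$. The triangle inequality and Jensen's inequality then yield

$$\mathrm E[W_n|H_n]\le\Bigl(\frac{J_n(\delta)}{1-q_n}\Bigr)^{1/2}+\sqrt{2\pi}\,\delta,\qquad J_n(\delta):=\frac1R\int_{\{K\le\delta\sqrt{nR}\}}K(u)^2v(\theta+u)du.$$

Hence $\liminf J_n(\delta)^{1/2}\ge1-\sqrt{2\pi}\,\delta$. Since $J_n\le1$ and $J_n$ is nondecreasing in $\delta$, it follows that $J_n(\delta)\to1$ for every $\delta>0$. Finally, $1-v(\theta+u)=(1-\cos u)/3$ gives

$$\frac{1-\cos\delta}{3R}\int_{A(\delta)^c}K^2\le1-J_n(\delta)\to0,$$

which is v). □
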